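\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\Bhat}{\widehat{\mathcal{B}}}
\newcommand{\Bstar}{\mathcal{B}^*}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
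\numberwithin{equation}{section}

\begin{document}

\title{Minimax Hausdorff Bounds for Regressions with MNAR Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When missing covariates are known only to lie in given intervals, the best
linear predictor is identified up to a compact, possibly non-convex, set.
This paper determines the minimax rate for estimating that set in Hausdorff
distance. Suppose that completed covariate vectors in $\R^p$ have norm at most
$M_X$, that $|Y|\le M_Y$, and that all admissible population Gram matrices have
eigenvalues at least $\kappa$. Put $K=M_X^2/\kappa$, so that $K\ge p$. Once $n$
exceeds a constant multiple of $K\{\min(p,\log(eK))+\log(e/\delta)\}$, the set
of least-squares fits over all imputations has error at most a constant times
\[
 \frac{M_XM_Y}{\kappa}\sqrt{\frac{\min(p,\log(eK))+\log(e/\delta)}{n}}
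\]
with probability at least $1-\delta$. For $K\ge16p$ and $\delta\le1/8$, a lower
bound for all estimators matches both this rate and this sample size up to
universal constants. For standardized bounded covariates, the bound of Dunias
(2026) is of order $p^{5/2}/\sqrt n$, whereas the optimal order is
$\sqrt{p\log p/n}$. No eigenvalue condition is imposed on the sample. Under
sub-exponential and polynomial envelopes we obtain bounds whose leading terms
are optimal up to the square root of a logarithm.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

If covariates are missing not at random (MNAR) in the classification that goes
back to \citet{Rubin1976}, many complete-data laws are compatible with the
observations. Confining each missing entry to a known interval then determines
a set of regression coefficients. This worst-case approach was developed by
\citet{HM2006}. For conditional moment models, \citet{FP2026} characterize the
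sharp identified set and give Hausdorff-consistent estimators and confidence
regions. Here we consider the best linear predictor and ask how accurately its
identified set can be estimated from $n$ observations.

\citet{BMM2011} describe this set through Aumann expectations, and
\citet{BM2008} give root-$n$ limit theory for estimators built from Minkowski
averages. The closest work to ours, and the only finite-sample analysis of this
problem that we know of, is \citet{Dunias2026}. It bounds the Hausdorff distance
between the identified set $\Bstar$ and the set $\Bhat$ of least-squares fits
over all admissible imputations, under three tail conditions. The proof
approximates a moment set in dimension $p(p+3)/2$ and then applies a global
Lipschitz bound for the least-squares map. In the bounded case, the resulting
bound (Theorem~3.7 there) is at least
\begin{equation}
 K\cdot\frac{M_XM_Y}{\kappa}\cdot\frac{p+\sqrt{\log(1/\delta)}}{\sqrt n},
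 \qquad K=\frac{M_X^2}{\kappa}\ge p.
 \label{eq:previous}
\end{equation}
It also assumes that every imputed sample Gram matrix is well conditioned.

We make three contributions. First, for the same estimator, we remove the
leading factor $K$ from~\eqref{eq:previous} and replace $p$ by
$\sqrt{\min(p,\log(eK))}$. The conditioning of all imputed Gram matrices becomes
a conclusion. Second, we prove a matching minimax lower bound, including the
term $\min(p,\log(eK))$, which does not occur with complete data. Third, we
treat sub-exponential and polynomial envelopes and find the quantity that
replaces $K$ in each case. Our constants are universal but, unlike those of
\citet{Dunias2026}, they are not computed.

The proof rests on three observations. By minimax duality, only two-dimensional
linear images of the completion boxes matter. The support functions of these
planar zonotopes have rapidly converging Fourier series, which removes the
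ambient dimension. Finally, fitted residuals are small on average even though a
single residual can have size $M_Y\sqrt K$. Exploiting this last fact uniformly
over all completions gives the optimal dependence on $K$ and is the main
difficulty.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:upper} states the
upper bounds and Section~\ref{sec:lower} the lower bounds. The proofs are in
Appendices~\ref{app:gauss}--\ref{app:lower}.

\section{Mathematical formulation}
\label{sec:model}

Throughout, $C$ and $c$ are positive universal constants that may change from
line to line, and $\norm\cdot$ is the Euclidean or Hilbert norm.

\subsection{Observed data and admissible completions}

We use the model of \citet{Dunias2026}. An observation
$o=(x^{\mathrm{obs}},y,m)$ consists of a response $y\in\R$, a missingness pattern
$m\in\{0,1\}^p$ and the covariates with $m_j=0$. Given compact intervals
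$I_1,\ldots,I_p$, its completion box is
\[
 \mathbf X(o)=\{z\in\R^p:\ z_j=x_j^{\mathrm{obs}}\text{ if }m_j=0,\
 z_j\in I_j\text{ if }m_j=1\},
\]
and we put $R(o)=\max_{z\in\mathbf X(o)}\norm z$. A matrix $Z\in\R^{n\times p}$
is admissible for the sample $O_1,\ldots,O_n$ if its $i$th row lies in
$\mathbf X(O_i)$ for each $i$. With $\mathbf y=(Y_1,\ldots,Y_n)^T$, the estimator
is
\[
 \Bhat=\{(Z^TZ)^{-1}Z^T\mathbf y:\ Z\text{ admissible},\ Z^TZ\text{ invertible}\}.
\]
The upper bounds use only that $\mathbf X(o)$ is a product of compact intervals
with measurable endpoints. They therefore also cover interval-censored
covariates.

\subsection{Population target and assumptions}

Let $P$ be the observed-data law and $P_n$ the empirical law, and write
$Qf=\int f\,dQ$. A \emph{completion} of $Q\in\{P,P_n\}$ is a joint law of $(O,X)$
with $O\sim Q$ and $X\in\mathbf X(O)$ almost surely. With
$\xi=(X,Y)\in\R^{p+1}$, its moment matrix is
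\[
 S=\E[\xi\xi^T]=\begin{pmatrix}\Sigma&\gamma\\ \gamma^T&\E[Y^2]\end{pmatrix}.
\]
Let $\Kcal(Q)$ be the set of these matrices and let $\Phi(S)=\Sigma^{-1}\gamma$.
The identified set is $\Bstar=\Bstar(P)=\Phi(\Kcal(P))$.

\begin{assumption}[Sampling]
\label{ass:sampling}
The observations are i.i.d.\ with law $P$, $\E[R^2]<\infty$, and
$\E[Y^2]\le\sigma^2$ for some $\sigma\in(0,\infty)$.
\end{assumption}

\begin{assumption}[Population positive-definiteness]
\label{ass:pd}
There is $\kappa>0$ such that $\lambda_{\min}(\Sigma)\ge\kappa$ for every
completion of $P$.
\end{assumption}

We use the normalized envelope $W$ and the abbreviations $\Lambda_K$ and
$\ell_\delta$ given by
\[
 W=\frac{R^2}{\kappa}+\frac{R|Y|}{\sigma\sqrt\kappa},\qquad
 \Lambda_K=\min\{p,\log(eK)\},\qquad \ell_\delta=\log(e/\delta).
\]
Taking traces in Assumption~\ref{ass:pd} gives $\E[W]\ge\E[R^2]/\kappa\ge p$.
Hence the envelope and $\kappa^{-1}$ cannot both stay bounded as $p$ grows.

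\begin{remark}
\citet{Dunias2026} also requires $P$ to be non-atomic and
$\lambda_{\min}(Z^TZ/n)\ge\kappa$ almost surely for all admissible $Z$. For
$p\ge2$ the second requirement has to be read as a restriction to an event.
Indeed, with positive probability the centers of all $n$ boxes are as close as
we like to a single point, and the corresponding Gram matrix is then nearly
singular. We use neither requirement.
\end{remark}

\section{Estimation of the Population Identified Set}
\label{sec:upper}

\subsection{Aumann expectation and relative comparison of moments}

The set $\Kcal(Q)$ is the Aumann expectation of the convex hull of
$\{\xi\xi^T:\xi\in\mathbf X(O)\times\{Y\}\}$. It is therefore compact and convex,
and
\begin{equation}
 \min_{S\in\Kcal(Q)}u^TSw=Qf_{u,w},\qquad
 f_{u,w}(o)=\min_{\xi\in\mathbf X(o)\times\{y\}}(u^T\xi)(w^T\xi),
 \label{eq:support}
\end{equation}
for all $u,w\in\R^{p+1}$ \citep[Chapter~2]{Molchanov2005}. Atoms cause no
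difficulty, because completions may be randomized.

We compare $\Kcal(P_n)$ with $\Kcal(P)$ only along the rank-one directions
in~\eqref{eq:support}, and we measure the error in a norm adapted to the
completion.

\begin{assumption}[Envelope]
\label{ass:envelope}
Let $\delta\in(0,1)$. The finite numbers $K$ and $\tau$ satisfy
$P(W>\tau)\le\delta/(2n)$ and $K\ge\norm W_{L^q}^{q/(q-1)}$ for some
$q\in[2,\infty]$, the exponent being $1$ when $q=\infty$.
\end{assumption}

Under this assumption $K\ge p$. Put
\begin{equation}
 \varepsilon_n=\sqrt{\frac{K(\Lambda_K+\ell_\delta)}{n}}+\frac{\tau\ell_\delta}{n}.
 \label{eq:eps}
\end{equation}
Dividing the covariates by $\sqrt\kappa$ and the response by $\sigma$ reduces the
problem to $\kappa=\sigma=1$. In these units, let
$\Ccal=\{o:R(o)^2\le K,\ y^2\le K\}$, and attach to each completion the norm
\[
 \norm w_\circ^2=\norm w^2+\E\bigl[(w^T\xi)^2\one_{\Ccal}(O)\bigr].
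\]

\begin{proposition}[Relative comparison of moment sets]
\label{prop:comparison}
Let Assumptions~\ref{ass:sampling}, \ref{ass:pd} and~\ref{ass:envelope} hold
with $\kappa=\sigma=1$, and let $\varepsilon_n\le c$. With probability at least
$1-\delta$, the following holds for both $(Q,Q')=(P,P_n)$ and $(Q,Q')=(P_n,P)$.
For every completion of $Q$, with moment matrix $S$ and norm
$\norm\cdot_\circ$, and all $u\in\R^p\times\{0\}$ and $w\in\R^{p+1}$,
\begin{equation}
 \min_{S'\in\Kcal(Q')}u^TS'w\le u^TSw+C\varepsilon_n\norm u_\circ\norm w_\circ.
 \label{eq:comparison}
\end{equation}
On the same event,
\begin{equation}
 P_n(Y^2\one_{\Ccal})\le2,\qquad n^{-1}P_n(W^2\one_{\Ccal^c})\le C\varepsilon_n^2.
 \label{eq:side}
\end{equation}
\end{proposition}
\noindent\textit{Proof: Appendix~\ref{app:comparison}.}

\subsection{Finite-sample Hausdorff bounds}

\begin{theorem}[General finite-sample bound]
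\label{thm:general}
Let Assumptions~\ref{ass:sampling}, \ref{ass:pd} and~\ref{ass:envelope} hold,
and let $\varepsilon_n\le c$. With probability at least $1-\delta$, every
admissible $Z$ satisfies $\lambda_{\min}(Z^TZ/n)\ge\kappa/2$, and
\[
 \dH(\Bhat,\Bstar)\le C\frac{\sigma}{\sqrt\kappa}\,\varepsilon_n.
\]
\end{theorem}
\noindent\textit{Proof: Appendix~\ref{app:general}.}

The bounded case is our main upper bound.

\begin{assumption}[Bounded covariates and response]
\label{ass:bounded}
There are $M_X,M_Y\in(0,\infty)$ such that $R\le M_X$ and $|Y|\le M_Y$ almost
surely.
\end{assumption}

\begin{theorem}[Bounded-envelope finite-sample bound]
\label{thm:bounded}
Let Assumptions~\ref{ass:sampling}, \ref{ass:pd} and~\ref{ass:bounded} hold. Put
$K=M_X^2/\kappa$, let $\delta\in(0,1)$, and suppose that
$n\ge CK(\Lambda_K+\ell_\delta)$. With probability at least $1-\delta$, every
admissible $Z$ satisfies $\lambda_{\min}(Z^TZ/n)\ge\kappa/2$, and
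\[
 \dH(\Bhat,\Bstar)\le C\,\frac{M_XM_Y}{\kappa}
 \sqrt{\frac{\min\{p,\log(eK)\}+\log(e/\delta)}{n}}.
\]
\end{theorem}
\noindent\textit{Proof: Appendix~\ref{app:cases}.}

\begin{corollary}[Sub-exponential and polynomial envelopes]
\label{cor:tails}
Let Assumptions~\ref{ass:sampling} and~\ref{ass:pd} hold and let
$\delta\in(0,1)$. Define
\[
 \varepsilon_n'=
 \begin{cases}
 \displaystyle\sqrt{\frac{K_W\log(eK_W)(\Lambda_{K_W}+\ell_\delta)}{n}}
   +\frac{K_W\ell_\delta\log(4n/\delta)}{n}
   &\text{if }\E[e^{W/K_W}]\le2,\\[4mm]
 \displaystyle\sqrt{\frac{K_q^{q/(q-1)}(\Lambda_{K_q}+\ell_\delta)}{n}}
   +\frac{K_q\ell_\delta}{\delta^{1/q}n^{1-1/q}}
   &\text{if }\norm W_{L^q}\le K_q,
 \end{cases}
\]
where $K_W,K_q>0$ and $2\le q<\infty$. In either case, if $\varepsilon_n'\le c$,
the conclusions of Theorem~\ref{thm:general} hold with $\varepsilon_n'$ in place
of $\varepsilon_n$.
\end{corollary}
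\noindent\textit{Proof: Appendix~\ref{app:cases}.}

\begin{table}[ht]
\centering
\caption{Orders of the leading terms for fixed $\delta$, $\kappa=\sigma=1$, and
envelope constants equal to a large fixed multiple of $p\ge2$. In the first row
$M_Y=1$.}
\label{tab:rates}
\smallskip
\begin{tabular}{llll}
\toprule
Envelope & \citet{Dunias2026} & Upper bound here & Lower bound here\\
\midrule
Bounded & $p^{5/2}/\sqrt n$ & $\sqrt{p\log p/n}$ & $\sqrt{p\log p/n}$\\[1mm]
Sub-exponential & $p^3/\sqrt n$ & $\sqrt{p(\log p)^2/n}$ & $\sqrt{p\log p/n}$\\[1mm]
Polynomial & $p^3/\sqrt n$ & $\sqrt{p^{q/(q-1)}\log p/n}$ & $\sqrt{p^{q/(q-1)}/n}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:rates} compares the bounds at the smallest possible order of the
envelope. Corollary~\ref{cor:tails} does not formally contain Theorems~3.9
and~3.11 of \citet{Dunias2026}, for two reasons. Its lower-order terms carry an
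extra factor $\ell_\delta$. It also assumes $\E[Y^2]<\infty$, although this
follows from the envelope condition whenever the model has an intercept.

\section{Minimax Lower Bounds}
\label{sec:lower}

An estimator $\widetilde{\mathcal B}$ is any measurable function of the sample
whose values are non-empty compact subsets of $\R^p$.

\begin{theorem}[Bounded-envelope lower bound]
\label{thm:lower}
Let $n,p\ge1$, $0<\delta\le1/8$ and $K=M_X^2/\kappa\ge16p$. Take
$I_j=[-M_X/\sqrt p,M_X/\sqrt p]$ for all $j$. For every estimator there is a law
$P$ satisfying Assumptions~\ref{ass:pd} and~\ref{ass:bounded} under which, with
probability greater than $\delta$,
\begin{equation}
 \dH(\widetilde{\mathcal B},\Bstar(P))\ge
 c\,\frac{M_Y}{\sqrt\kappa}
 \min\left\{1,\sqrt{\frac{K(\Lambda_K+\ell_\delta)}{n}}\right\}.
 \label{eq:lower}
\end{equation}
The law $P$ may be taken non-atomic.
\end{theorem}
\noindent\textit{Proof: Appendix~\ref{app:lower_bounded}.}

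Every $\beta=\Phi(S)\in\Bstar$ satisfies
$\kappa\norm\beta^2\le\beta^T\Sigma\beta\le M_Y^2$, so the estimator $\{0\}$ has
error at most $M_Y/\sqrt\kappa$. Together with Theorem~\ref{thm:bounded}, this
shows that~\eqref{eq:lower} is the minimax rate for every $n$. Below the sample
size required in Theorem~\ref{thm:bounded}, no estimator improves on the
worst-case order of $\{0\}$.

\begin{remark}[The cost of missingness]
With complete data and population coefficient $\beta$, the score
$X(Y-X^T\beta)$ is centered and has second moment at most $M_X^2M_Y^2$. By
Chebyshev's inequality, at fixed confidence and at the sample sizes of
Theorem~\ref{thm:bounded}, least squares then has error
$O(M_XM_Y/(\kappa\sqrt n))$. The factor $\sqrt{\Lambda_K}$ is thus caused by the
missing entries.
\end{remark}

The leading terms in Corollary~\ref{cor:tails} are optimal up to the factors
$\sqrt{\Lambda_{K_W}}$ and $\sqrt{\Lambda_{K_q}}$.

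\begin{proposition}[Unbounded-envelope lower bounds]
\label{prop:lower_tails}
Let $\kappa=\sigma=1$, $I_j=[-4,4]$, $0<\delta\le1/8$, $2\le q<\infty$ and
$K_W,K_q\ge40p$. Among the laws satisfying Assumptions~\ref{ass:sampling}
and~\ref{ass:pd}, consider either those with $\E[e^{W/K_W}]\le2$ or those with
$\norm W_{L^q}\le K_q$. Put $K'=K_W\log K_W$ in the first case and
$K'=K_q^{q/(q-1)}$ in the second. For every estimator there is a law in the class
under which the Hausdorff error is at least $c\min\{1,\sqrt{K'\ell_\delta/n}\}$
with probability greater than $\delta$.
\end{proposition}
\noindent\textit{Proof: Appendix~\ref{app:lower_tails}.}

\section{Discussion}

For bounded data, the set of least-squares fits over all imputations attains the
minimax rate as soon as non-trivial estimation is possible, and it needs no
enlargement or convexification. Our bounds can replace the statistical term in
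the width-error decomposition of \citet[Corollary~5.2]{Dunias2026}. They do not
address computation: for general interval data, basic questions about $\Bhat$ are
intractable unless $\mathrm P=\mathrm{NP}$ \citep{CAH2013}. Numerically useful
constants and the remaining logarithmic gap for unbounded envelopes are left
open.

\appendix

\section{Gaussian Processes Indexed by Planar Images of Boxes}
\label{app:gauss}

The letter $g$, with any indices, denotes independent standard normal variables.
We use three standard facts \citep{Vershynin2018,VW1996}.
\begin{itemize}
\item \emph{Sudakov--Fernique.} Of two centered Gaussian processes, the one with
smaller $L^2$ increments has the smaller expected supremum.
\item \emph{Gaussian concentration.} If all variances are at most $v^2$, the
supremum exceeds its mean by more than $v\sqrt{2s}$ with probability at most
$e^{-s}$.
\item \emph{Dudley's bound.} Suppose that the index set lies in a ball of radius
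$2$ in $\R^k$ and that the $L^2$ increments are at most $L\norm{t-t'}$. Then the
largest increment over pairs with $\norm{t-t'}\le\epsilon\le1$ has mean at most
$CL\epsilon\sqrt{k\log(e/\epsilon)}$.
\end{itemize}
All processes below with infinite index sets have continuous paths, so their
suprema may be taken over countable sets.

\subsection{A Hilbert-space embedding}

Let $\Tcal=\{t=(u,w)\in\R^{p+1}\times\R^{p+1}:\norm u\le1,\norm w\le1\}$. A box
is a product of compact intervals. For a box $A\subset\R^{p+1}$, put
\[
 \Pi_t(A)=\{(u^T\xi,w^T\xi):\xi\in A\}\subset\R^2.
\]
For any compact set, $\rad(\cdot)$ is the largest norm of its elements. Clearly
\begin{equation}
 \dH(\Pi_t(A),\Pi_{t'}(A))\le\rad(A)\norm{t-t'}.
 \label{eq:crude}
\end{equation}

Write $(u_j,w_j)=\rho_j(\cos\alpha_j,\sin\alpha_j)$ with $\rho_j\ge0$, and define
\[
 \psi_1=u,\quad\psi_2=w,\quad
 \psi_{2l+3}=(\rho_j\cos2l\alpha_j)_j,\quad
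 \psi_{2l+4}=(\rho_j\sin2l\alpha_j)_j\qquad(l\ge0).
\]
Since $\norm{\psi_k}^2\le2$ and $\sum_kk^{-4/3}\le4$, the map
$\Psi(t)=8^{-1/2}(k^{-2/3}\psi_k(t))_{k\ge1}$ sends $\Tcal$ into the unit ball of
the Hilbert space $\ell^2(\R^{p+1})$. A \emph{$\Psi$-metric} is a pseudometric of
the form
\begin{equation}
 d(t,t')=\sum_{k\ge1}k^{-4/3}|\langle e_k,\Psi(t)-\Psi(t')\rangle|,
 \qquad\norm{e_k}\le1.
 \label{eq:psimetric}
\end{equation}

\begin{lemma}[Fourier embedding]
\label{lem:fourier}
For every box $A$ there is a $\Psi$-metric $d$ such that
$\dH(\Pi_t(A),\Pi_{t'}(A))\le C\rad(A)\,d(t,t')$ for all $t,t'\in\Tcal$.
\end{lemma}

\begin{proof}
We may assume $\rad(A)>0$. Let $A$ have center $\xi^0$ and vector of half-widths
$r$; both have norm at most $\rad(A)$. The support function of $\Pi_t(A)$ in the
direction $(\cos\theta,\sin\theta)$ is
\[
 u^T\xi^0\cos\theta+w^T\xi^0\sin\theta+\sum_jr_j\rho_j|\cos(\theta-\alpha_j)|.
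\]
Insert the series
$|\cos\theta|=\frac2\pi+\frac4\pi\sum_{l\ge1}\frac{(-1)^{l+1}}{4l^2-1}\cos2l\theta$
and expand $\cos2l(\theta-\alpha_j)$. The support function becomes
$\sum_k\omega_k(\theta)\,x_k^T\psi_k(t)$, where $x_1=x_2=\xi^0$, $x_k=r$ for
$k\ge3$, and $|\omega_k(\theta)|\le Ck^{-2}$. Let $e_k$ have $k$th block
$x_k/\rad(A)$ and all other blocks zero. Then
$x_k^T\psi_k(t)=\sqrt8\,k^{2/3}\rad(A)\langle e_k,\Psi(t)\rangle$. The Hausdorff
distance between compact convex sets is the uniform distance between their
support functions, and the claim follows.
\end{proof}

\begin{lemma}[Fixed Lipschitz constants]
\label{lem:fixed}
Let $d_1,\ldots,d_m$ be $\Psi$-metrics, $\Ncal\subset\Tcal$ a finite set, and
$b\in[0,\infty)^m$. If
$|h_i(t)-h_i(t')|\le b_i\{d_i(t,t')+|w_{p+1}-w'_{p+1}|\}$ on $\Ncal$, then
$\E\max_{t\in\Ncal}\sum_ig_ih_i(t)\le8\norm b$.
\end{lemma}

\begin{proof}
Let $(e_{ik})_k$ define $d_i$, and put $\Gamma=\sum_{i,k}g_{ik}b_ik^{-2/3}e_{ik}$.
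Then $\E\norm\Gamma^2\le4\norm b^2$. By Cauchy--Schwarz,
$d_i(t,t')^2\le4\sum_kk^{-4/3}\langle e_{ik},\Psi(t)-\Psi(t')\rangle^2$. The
increments of $\sum_ig_ih_i(t)$ are therefore dominated by those of
$\sqrt2\{2\langle\Gamma,\Psi(t)\rangle+\norm b\,g_0w_{p+1}\}$, whose expected
supremum is at most $5\sqrt2\norm b$.
\end{proof}

\subsection{Lipschitz constants that depend on the index}

The next lemma plays the role that the inequality of \citet{Rudelson1999} plays
for complete data. Partitions satisfying~\eqref{eq:partitions} below are familiar
from Talagrand's ellipsoid theorem \citep{Talagrand2014}. We build them greedily,
in the spirit of the online-learning covering argument of \citet{Zhang2002}. The
decomposition in the second step borrows the idea of Lipschitz truncation from
the theory of Sobolev functions \citep[see][]{Hajlasz1996}.

\begin{lemma}[Variable Lipschitz constants]
\label{lem:variable}
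Let $d_1,\ldots,d_m$ be $\Psi$-metrics, $\Ncal\subset\Tcal$ a finite set, and
$D\ge\max\{2,m,\log|\Ncal|\}$ an integer. Suppose that $f_i:\Ncal\to\R$ and
$a_i:\Ncal\to(0,\infty)$ satisfy, for all $t,t'\in\Ncal$,
\[
 |f_i(t)-f_i(t')|\le\max\{a_i(t),a_i(t')\}\,d_i(t,t'),\qquad
 \sum_{i=1}^ma_i(t)^2\le\rho^2.
\]
Then $\E\max_{t\in\Ncal}\sum_ig_if_i(t)\le C\rho\sqrt{\log D}$.
\end{lemma}

\begin{proof}
\emph{Step 1: partitions.} Put $J=\lceil\log_2D\rceil$ and
$\Delta(U)=\max_i\max_{t,t'\in U}d_i(t,t')$. We construct successively finer
partitions $\Ucal_0=\{\Ncal\},\Ucal_1,\ldots,\Ucal_J$, the last into singletons.
Writing $U_j(t)$ for the cell of $\Ucal_j$ that contains $t$, they will satisfy
\begin{equation}
 \log|\Ucal_j|\le C2^j\log D,\qquad
 \sum_{j=0}^{J-1}2^j\Delta(U_j(t))^2\le C\quad(t\in\Ncal).
 \label{eq:partitions}
\end{equation}
Let $(e_{ik})_k$ define $d_i$, and put
\[
 \mathcal D=\{e_{ik}:i\le m,\ k\le D^3\},\qquad
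 \mathcal S=\{\alpha e:e\in\mathcal D,\ \alpha\in D^{-1}\mathbb Z\cap[-1,1]\}.
\]
For each $t$, start from $r_0=\Psi(t)$. Choose $s_l\in\mathcal S$ minimizing
$\norm{r_l-s_l}$ and set $r_{l+1}=r_l-s_l$. Since $0\in\mathcal S$, we have
$\norm{r_l}\le1$. Let $\eta_l=\max_{e\in\mathcal D}|\langle e,r_l\rangle|$.
Testing a maximizing $e$, with $\alpha$ within $1/D$ of $\langle e,r_l\rangle$,
gives
\[
 \norm{r_{l+1}}^2\le\norm{r_l}^2-\eta_l^2+D^{-2}.
\]
As $2^J\le2D$, it follows that $\sum_{l<2^J}\eta_l^2\le2$.

Let $\bar\eta_l$ be $\eta_l$ rounded up to a multiple of $1/D$. For $1\le j<J$,
let $\Ucal_j$ classify the points $t$ by the values $(s_l,\bar\eta_l)_{l<2^j}$.
Each pair takes at most $D^C$ values, and $\log|\Ucal_J|\le D\le2^J$. This proves
the first part of~\eqref{eq:partitions}.

If $t'$ and $t''$ lie in $U_j(t)$, where $1\le j<J$, and if $l<2^j$, then
$\Psi(t')-\Psi(t'')=r_l(t')-r_l(t'')$. Splitting~\eqref{eq:psimetric} at $k=D^3$
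gives $\Delta(U_j(t))\le8\bar\eta_l(t)+6/D$. Hence
\[
 2^{j-1}\Delta(U_j(t))^2\le\sum_{2^{j-1}\le l<2^j}\{8\eta_l(t)+14/D\}^2.
\]
Summing over $j$ and using $\Delta(\Ncal)\le8$ proves the second part.

\emph{Step 2: truncation.} Round each $a_i(t)$ up to an integer power of $2$,
which at most doubles $\rho$. For each value $L$ taken by $a_i$, define
\[
 f_i^L(t)=\min\{f_i(t')+Ld_i(t,t'):t'\in\Ncal,\ a_i(t')\le L\}.
\]
This function is $L$-Lipschitz for $d_i$ and equals $f_i$ on $\{a_i\le L\}$. Put
$L_i(U)=\min_Ua_i$. For a cell $U\in\Ucal_j$, $j\ge1$, with parent
$U^-\in\Ucal_{j-1}$, set
\[
 h_i^U=f_i^{L_i(U)}-f_i^{L_i(U^-)},\qquad
 b_i(U)=L_i(U)\one\{L_i(U)>L_i(U^-)\}.
\]
Since $L_i(\{t\})=a_i(t)$,
\begin{equation}
 f_i(t)=f_i^{L_i(\Ncal)}(t)+\sum_{j=1}^Jh_i^{U_j(t)}(t).
 \label{eq:telescope}
\end{equation}
For fixed $i$ and $t$, the non-zero numbers $b_i(U_j(t))$ are distinct powers of
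$2$, none larger than $a_i(t)$. Therefore
\begin{equation}
 \sum_{j=1}^J\norm{b(U_j(t))}^2\le\frac43\sum_ia_i(t)^2\le C\rho^2.
 \label{eq:energy}
\end{equation}
The function $h_i^U$ is $2b_i(U)$-Lipschitz for $d_i$. It vanishes at any point
of $U^-$ where $a_i$ attains its minimum over $U^-$. Hence
$|h_i^U|\le2b_i(U)\Delta(U^-)$ on $U$.

\emph{Step 3: summation.} Apply Lemma~\ref{lem:fixed} and Gaussian concentration
on each cell $U\in\Ucal_j$, $j\ge1$, allowing failure probability
$e^{-j-s}/|\Ucal_j|$. With probability at least $1-e^{-s}$, all these cells
satisfy
\[
 \max_{t\in U}\sum_ig_ih_i^U(t)\le
 C\norm{b(U)}\Bigl\{1+\Delta(U^-)\sqrt{2^j\log D+s}\Bigr\}.
\]
By Cauchy--Schwarz, \eqref{eq:partitions} and~\eqref{eq:energy}, the sum of these
bounds along $U_1(t),\ldots,U_J(t)$ is at most $C\rho(\sqrt J+\sqrt{\log D+s})$,
for every $t$. By Lemma~\ref{lem:fixed}, the first term in~\eqref{eq:telescope}
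contributes at most $C\rho$ to the expected maximum. Integrating the tail bound
in $s$ finishes the proof.
\end{proof}

\subsection{The localized bound}

\begin{lemma}[Localized Gaussian bound]
\label{lem:local}
Let $K\ge p$ and let $A_1,\ldots,A_n$ be boxes with $\rad(A_i)\le\sqrt{2K}$.
Suppose that $G_i:\Tcal\to\R$ and $a_i:\Tcal\to[0,2\sqrt K]$ satisfy
$|G_i|\le5\sqrt K\,a_i$ and
\[
 |G_i(t)-G_i(t')|\le10\max\{a_i(t),a_i(t')\}\,\dH(\Pi_t(A_i),\Pi_{t'}(A_i)).
\]
For $\rho\ge1$ put $\Tcal_\rho=\{t\in\Tcal:n^{-1}\sum_ia_i(t)^2\le\rho^2\}$. If
this set is non-empty, then
\[
 \E\sup_{t\in\Tcal_\rho}\frac1{\sqrt n}\sum_{i=1}^ng_iG_i(t)\le C\rho\sqrt{K\Lambda_K}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:crude}, the $L^2$ increments on $\Tcal_\rho$ are at most
$C\rho\sqrt K\norm{t-t'}$. Comparison with a linear Gaussian process on
$\R^{2p+2}$ gives the bound $C\rho\sqrt{Kp}$.

It remains to prove the bound $C\rho\sqrt{K\log(eK)}$. Let
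$\Ncal\subset\Tcal_\rho$ be a $1/K$-net with
$\log|\Ncal|\le Cp\log(eK)\le CK^2$. By Dudley's bound, replacing $\Tcal_\rho$ by
$\Ncal$ costs at most
$C\rho\sqrt K\,K^{-1}\sqrt{p\log(eK)}\le C\rho\sqrt K$.

Next we reduce the number of summands. For $t,t'\in\Ncal$, the functions
$i\mapsto\{G_i(t)-G_i(t')\}^2$ and $i\mapsto a_i(t)^2$ are bounded by $CK^2$.
Sample $m=\lceil CK^{10}\rceil$ indices independently and uniformly from
$\{1,\ldots,n\}$. By Hoeffding's inequality and a union bound, some outcome
$i_1,\ldots,i_m$ reproduces the average of each of these functions to within
$K^{-2}$. Fix such an outcome. On $\Ncal$, the increments of our process are then
dominated by those of
\[
 \frac1{\sqrt m}\sum_{l=1}^mg_lG_{i_l}(t)+\frac{g'_t}{K},
\]
where the $g'_t$ are further independent standard normal variables. The last term
has expected maximum at most $K^{-1}\sqrt{2\log|\Ncal|}\le C$. By
Lemma~\ref{lem:fourier}, the functions $G_{i_l}/\sqrt m$ satisfy the hypotheses
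of Lemma~\ref{lem:variable} with the weights $C\sqrt{K/m}\,(1+a_{i_l})$. The
squares of these weights sum to at most $CK\rho^2$ on $\Ncal$, and we may take
$D\le CK^{10}$. The bound follows.
\end{proof}

\section{Proofs for the Population Identified Set}
\label{app:upper}

\subsection{A penalized minimum}

The minimizer in~\eqref{eq:support} can jump as $(u,w)$ varies. We therefore
approximate the minimum by two penalized versions, chosen so that their
difference controls their own Lipschitz constants. Let $\phi(\zeta)=\zeta_1\zeta_2$.
For a non-empty compact convex set $\Pi\subset\R^2$, a probability measure $\mu$
on $\Pi$, and $\lambda>0$, put
\[
 \alpha(\mu)=\int\norm\zeta\,d\mu,\qquad
 J_\lambda(\mu)=\int\phi\,d\mu+\lambda\alpha(\mu)^2,\qquad
 F_\lambda(\Pi)=\min_\mu J_\lambda(\mu).
\]
A minimizer $\mu_\lambda$ exists by weak compactness. Write
$a_\lambda(\Pi)=\alpha(\mu_\lambda)$. For $0<\theta<1$,
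\[
 F_\lambda\le J_\lambda((1-\theta)\mu_\lambda+\theta\mu)
 =(1-\theta)F_\lambda+\theta J_\lambda(\mu)
  -\lambda\theta(1-\theta)\{\alpha(\mu)-a_\lambda\}^2.
\]
Rearranging and letting $\theta\downarrow0$ gives
\begin{equation}
 J_\lambda(\mu)\ge F_\lambda+\lambda\{\alpha(\mu)-a_\lambda\}^2.
 \label{eq:growth}
\end{equation}
In particular, $a_\lambda$ does not depend on the choice of minimizer.

\begin{lemma}[Properties of the penalized minimum]
\label{lem:penalty}
For $0<\lambda\le2$:
\begin{enumerate}
\item[(i)] $\min_\Pi\phi\le F_\lambda(\Pi)\le\phi(\zeta)+\lambda\norm\zeta^2$ for
every $\zeta\in\Pi$;
\item[(ii)] $|F_\lambda(\Pi)|\le\frac52\rad(\Pi)\,a_\lambda(\Pi)$;
\item[(iii)] $a_{2\lambda}\le a_\lambda$ and
$F_{2\lambda}-F_\lambda\ge\lambda a_\lambda^2/2$;
\item[(iv)] $|F_\lambda(\Pi)-F_\lambda(\Pi')|\le
10\max\{a_\lambda(\Pi),a_\lambda(\Pi')\}\,\dH(\Pi,\Pi')$.
\end{enumerate}
\end{lemma}

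\begin{proof}
Part (i) follows from the definition by testing point masses, and (ii) follows
from $|\phi(\zeta)|\le\norm\zeta^2/2$.

For (iii), testing each minimizer in the other problem gives
$\lambda a_{2\lambda}^2\le F_{2\lambda}-F_\lambda\le\lambda a_\lambda^2$.
Moreover, by~\eqref{eq:growth}, every $\mu$ satisfies
\[
 J_{2\lambda}(\mu)\ge F_\lambda+\lambda[\{\alpha(\mu)-a_\lambda\}^2+\alpha(\mu)^2]
 \ge F_\lambda+\lambda a_\lambda^2/2.
\]

For (iv), let $a$ be the maximum in the statement and let $d=\dH(\Pi,\Pi')$. For
$\zeta\in\Pi$, let $\zeta'$ be its projection onto $\Pi'$. The set $\Pi'$ contains
a point of norm at most $a$, so $\norm{\zeta-\zeta'}\le\min\{d,\norm\zeta+a\}$.
Let $\mu$ be optimal for $\Pi$ and let $\mu'$ be its image under the projection.
Then $\alpha(\mu')\le\min\{\alpha(\mu)+d,3a\}$, and hence
$\alpha(\mu')^2-\alpha(\mu)^2\le4ad$. Also
$|\phi(\zeta')-\phi(\zeta)|\le\frac12(\norm\zeta+\norm{\zeta'})d$, whose integral
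is at most $2ad$. Thus
$F_\lambda(\Pi')-F_\lambda(\Pi)\le(2+4\lambda)ad\le10ad$. Exchanging $\Pi$ and
$\Pi'$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comparison}}
\label{app:comparison}

Put $x=\log(10/\delta)\ge1$ and $\eta=\sqrt{K(\Lambda_K+x)/n}$. Then
$\eta\le C\varepsilon_n\le1$ if $c$ is small enough.

\emph{Step 1: observations in $\Ccal$.} Let $A(o)=\mathbf X(o)\times\{y\}$ for
$o\in\Ccal$ and $A(o)=\{0\}$ otherwise, so that $\rad(A(o))\le\sqrt{2K}$. For
$t\in\Tcal$, define
\[
 f_t^-(o)=F_\eta(\Pi_t(A(o))),\quad f_t^+(o)=F_{2\eta}(\Pi_t(A(o))),\quad
 G_t=\frac{f_t^++f_t^-}2,\quad H_t=\frac{f_t^+-f_t^-}2.
\]
By Lemma~\ref{lem:penalty}, these functions are bounded, measurable in $o$ and
continuous in $t$. Fix either ordering $(Q,Q')$ and let
$V=\sup_t(Q'f_t^--Qf_t^+)$. We claim that
\begin{equation}
 V\le C\eta\quad\text{with probability at least }1-e^{-x}.
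 \label{eq:core}
\end{equation}

We symmetrize with an offset, as in \citet{LRS2015}. Let $\chi(s)=\max(s,0)^x$,
which is convex and non-decreasing, and let $(O_i')$ be an independent copy of
the sample. For either ordering, Jensen's inequality gives
\[
 \E\chi(V)\le\E\chi\Bigl(\sup_t\frac1n\sum_i
 \{G_t(O_i')-G_t(O_i)-H_t(O_i')-H_t(O_i)\}\Bigr).
\]
Exchanging $O_i$ and $O_i'$ at random attaches independent signs to the
differences of $G_t$ and leaves the terms in $H_t$ unchanged. Split the supremum
between the two samples and use the convexity of $\chi$. Then replace the signs
by $\sqrt{\pi/2}\,g_i$, again by Jensen's inequality. This yields
\begin{equation}
 \E\chi(V)\le\E\chi(2V'),\qquad
 V'=\sup_t\frac1n\sum_i\bigl\{\sqrt{\pi/2}\,g_iG_t(O_i)-H_t(O_i)\bigr\}.
 \label{eq:symm}
\end{equation}

Condition on the sample and put $a_i(t)=a_\eta(\Pi_t(A(O_i)))$. By
Lemma~\ref{lem:penalty}(ii)--(iv), the functions $G_i(t)=G_t(O_i)$ satisfy the
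hypotheses of Lemma~\ref{lem:local}, and $H_t(O_i)\ge\eta a_i(t)^2/4$. Note that
$0\in\Tcal_1$. On $\Tcal_{2^j}$, the process $n^{-1}\sum_ig_iG_i(t)$ has standard
deviation at most $5\cdot2^j\sqrt{K/n}$. Combine Lemma~\ref{lem:local}, Gaussian
concentration and a union bound. With probability at least $1-e^{-s}$, for all
integers $j\ge0$,
\[
 \sup_{t\in\Tcal_{2^j}}\frac1n\sum_ig_iG_i(t)
 \le C2^j\sqrt{\frac{K(\Lambda_K+j+s)}n}\le C2^j\eta\sqrt{1+j+s/x}.
\]
If $j\ge0$ is the smallest index with $t\in\Tcal_{2^j}$, then
$P_nH_t\ge\eta(4^j-1)/16$. On the same event, therefore,
\[
 V'\le\eta\sup_{j\ge0}\Bigl\{C2^j\sqrt{1+j+s/x}-\frac{4^j-1}{16}\Bigr\}
 \le C\eta(1+s/x).
\]
A standard exponential variable has $L^x$ norm at most $x$. Hence
$\E\chi(2V')\le(C\eta)^x$, and~\eqref{eq:core} follows from~\eqref{eq:symm} and
Markov's inequality.

On the event~\eqref{eq:core}, Lemma~\ref{lem:penalty}(i) shows that for every
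completion of $Q$ and every $(u,w)\in\Tcal$,
\begin{equation}
 Q'(f_{u,w}\one_{\Ccal})\le
 \E\Bigl[\bigl\{(u^T\xi)(w^T\xi)+2\eta(u^T\xi)^2+2\eta(w^T\xi)^2\bigr\}
 \one_{\Ccal}\Bigr]+C\eta,
 \label{eq:core2}
\end{equation}
where the expectation is taken under that completion.

\emph{Step 2: observations outside $\Ccal$.} Markov's inequality gives
$P(W>K)\le1/K$ and $P(Y^2>K)\le1/K$. Since $R^2\le W$, H\"older's inequality gives
\begin{equation}
 P(W^2\one_{\Ccal^c})\le\norm W_{L^q}^2(2/K)^{1-2/q}\le2K.
 \label{eq:tailvar}
\end{equation}
Restrict to $t=(u,w)\in\Tcal$ with $u_{p+1}=0$, and write $f_t=f_{u,w}$. With
$A^0=\mathbf X(o)\times\{0\}$,
\[
 f_t(o)=\min_{\zeta\in\Pi_t(A^0)}\zeta_1(\zeta_2+w_{p+1}y).
\]
Here $|\zeta_1|,|\zeta_2|\le R$. Hence $|f_t|\le W$ and, by
Lemma~\ref{lem:fourier},
\begin{align*}
 |f_t(o)-f_{t'}(o)|
 &\le(2R+|y|)\dH(\Pi_t(A^0),\Pi_{t'}(A^0))+R|y|\,|w_{p+1}-w'_{p+1}|\\
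 &\le CW(o)\{d_o(t,t')+|w_{p+1}-w'_{p+1}|\}
\end{align*}
for some $\Psi$-metric $d_o$.

Let $\bar f_t=f_t\one_{\Ccal^c}\one\{W\le\tau\}$ and
$V''=\sup_t|(P_n-P)\bar f_t|$. The class contains $\bar f_0=0$. Symmetrization,
Lemma~\ref{lem:fixed} and~\eqref{eq:tailvar} therefore give
$\E V''\le C\sqrt{K/n}$. The functions $\bar f_t$ are bounded by $\tau$ and have
second moment at most $2K$. Talagrand's inequality \citep{Bousquet2002} gives,
with probability at least $1-e^{-x}$,
\[
 V''\le2\E V''+C\sqrt{Kx/n}+C\tau x/n\le C\varepsilon_n.
\]
With probability at least $1-\delta/2$, all $W(O_i)$ are at most $\tau$. Also
$P(W\one_{\Ccal^c}\one\{W>\tau\})\le\sqrt{K/n}$, by~\eqref{eq:tailvar} and
Cauchy--Schwarz. On the intersection of the last two events,
\begin{equation}
 \sup_t|(P_n-P)(f_t\one_{\Ccal^c})|\le C\varepsilon_n.
 \label{eq:tail}
\end{equation}

\emph{Step 3: conclusion.} By Bernstein's inequality, a function with values in
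$[0,b]$ satisfies $P_nf\le\frac32Pf+Cbx/n$ with probability at least $1-e^{-x}$.
Applying this to $Y^2\one_{\Ccal}$ and to $W^2\one_{\Ccal^c}\one\{W\le\tau\}$
gives~\eqref{eq:side}. The total failure probability is at most
$5e^{-x}+\delta/2=\delta$.

By homogeneity, it suffices to prove~\eqref{eq:comparison} when
$\norm u_\circ=\norm w_\circ=1$. Then $(u,w)\in\Tcal$, and the two quadratic terms
in~\eqref{eq:core2} contribute at most $4\eta$. By~\eqref{eq:tail},
\[
 Q'(f_{u,w}\one_{\Ccal^c})\le Q(f_{u,w}\one_{\Ccal^c})+C\varepsilon_n
 \le\E[(u^T\xi)(w^T\xi)\one_{\Ccal^c}]+C\varepsilon_n.
\]
Add this to~\eqref{eq:core2} and use~\eqref{eq:support}. \qed

\subsection{Proof of Theorem~\ref{thm:general}}
\label{app:general}

Rescale so that $\kappa=\sigma=1$, which divides all coefficient vectors by
$\sigma/\sqrt\kappa$. Work on the event of Proposition~\ref{prop:comparison}. Let
$\varepsilon$ denote the factor $C\varepsilon_n$ in~\eqref{eq:comparison}; we may
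assume $\varepsilon\le1/12$. Write $\norm v_\Sigma^2=v^T\Sigma v$ and
$e=(0,1)\in\R^p\times\R$.

\emph{Step 1: eigenvalues.} Take a completion of $P_n$ and $u=w=(v,0)$ with
$\norm v=1$. Assumption~\ref{ass:pd} and~\eqref{eq:comparison} give
$1\le\norm v_\Sigma^2+\varepsilon(1+\norm v_\Sigma^2)$. Thus
$\lambda_{\min}(\Sigma)\ge1/2$. Each admissible $Z$ defines a completion of
$P_n$, so the first assertion follows. Using also~\eqref{eq:side}, every
completion of $P$ or $P_n$ now satisfies
\begin{equation}
 \norm{(v,0)}_\circ\le\sqrt3\norm v_\Sigma,\qquad\norm e_\circ\le\sqrt3.
 \label{eq:norms}
\end{equation}

\emph{Step 2: fitted values.} Let $\beta=\Phi(S)$ and $\nu=\norm\beta_\Sigma$. For
a completion of $P$, we have $\nu^2\le\E[Y^2]\le1$. For a completion of $P_n$,
take $u=(\beta,0)$ and $w=u-2e$. Then $u^TSw=-\nu^2$, whereas every
$S'\in\Kcal(P)$ satisfies
\[
 u^TS'w=(u-e)^TS'(u-e)-e^TS'e\ge-1.
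\]
By~\eqref{eq:comparison} and~\eqref{eq:norms},
$-1\le-\nu^2+3\varepsilon\nu(\nu+2)$, which forces $\nu\le2$. In both cases the
vector $b=(-\beta,1)$ satisfies
\begin{equation}
 \norm b_\circ\le3\sqrt3.
 \label{eq:b}
\end{equation}

\emph{Step 3: duality.} Fix either ordering $(Q,Q')$ and a completion of $Q$, with
$\beta$ and $b$ as above. For $v\in\R^p$, take $u=(v,0)$ and $w=2b-u$. The normal
equations give $u^TSb=0$, so $u^TSw=-\norm v_\Sigma^2$. By~\eqref{eq:comparison},
\eqref{eq:norms} and~\eqref{eq:b},
\[
 \min_{S'\in\Kcal(Q')}\{2v^T(\gamma'-\Sigma'\beta)-v^T\Sigma'v\}
 \le-(1-3\varepsilon)\norm v_\Sigma^2+18\varepsilon\norm v_\Sigma
 \le108\varepsilon^2.
\]
The expression in braces is continuous, affine in $S'$ and concave in $v$, and
$\Kcal(Q')$ is compact and convex. By the minimax theorem of \citet{Sion1958}, a
single $S'$ satisfies the bound for all $v$. The choice $v=\Phi(S')-\beta$ gives
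$\norm{\Phi(S')-\beta}_{\Sigma'}^2\le108\varepsilon^2$. By Step~1,
$\norm{\Phi(S')-\beta}\le15\varepsilon$. Since this holds for both orderings,
\begin{equation}
 \dH\bigl(\Phi(\Kcal(P_n)),\Bstar\bigr)\le15\varepsilon.
 \label{eq:convexified}
\end{equation}

\emph{Step 4: non-convexity.} We have $\Bhat\subset\Phi(\Kcal(P_n))$. For the
other direction we use random rounding, as in \citet{Cassels1975}. Fix a
completion of $P_n$, with $\beta$ and $b$ as above. Draw $z_1,\ldots,z_n$
independently, $z_i$ from the conditional law of $X$ given $O=O_i$. The vector
\[
 r=\frac1n\sum_iz_i(Y_i-z_i^T\beta)
\]
has mean $\gamma-\Sigma\beta=0$. For $O_i\in\Ccal$ we have $\norm{z_i}^2\le K$,
and for all $i$ we have $\norm{z_i}\,|Y_i-z_i^T\beta|\le\norm b\,W(O_i)$. Taking
expectations over the draws only,
\[
 \E\norm r^2\le\frac1{n^2}\sum_i\E\bigl[\norm{z_i}^2(Y_i-z_i^T\beta)^2\bigr]
 \le\frac Kn\norm b_\circ^2+\frac{\norm b^2}nP_n(W^2\one_{\Ccal^c})
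 \le C\varepsilon_n^2,
\]
by~\eqref{eq:b} and~\eqref{eq:side}. Some admissible $Z$ therefore has
$\norm r\le C\varepsilon_n$. Its least-squares coefficient differs from $\beta$ by
$(Z^TZ/n)^{-1}r$, which has norm at most $2\norm r$. Together
with~\eqref{eq:convexified}, this proves the theorem. \qed

\subsection{Proofs of Theorem~\ref{thm:bounded} and Corollary~\ref{cor:tails}}
\label{app:cases}

In the bounded case take $\sigma=M_Y$. Then $W\le K+\sqrt K\le2K$, so
Assumption~\ref{ass:envelope} holds with $q=\infty$, with $2K$ in place of $K$,
and with $\tau=2K$. Under the stated condition on $n$, we have
$\varepsilon_n\le c$, and the second term of~\eqref{eq:eps} is at most the first.
Theorem~\ref{thm:bounded} follows.

In the polynomial case take $K=K_q^{q/(q-1)}$ and $\tau=K_q(2n/\delta)^{1/q}$, and
note that $\Lambda_K\le2\Lambda_{K_q}$.

In the sub-exponential case take $\tau=K_W\log(4n/\delta)$. Jensen's inequality
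gives $K_W\ge\E[W]\ge1$. For integers $q\ge1$ we have $\E[W^q]\le q!\,K_W^q$, so
$\norm W_{L^q}\le qK_W$. The choice $q=2+\lceil\log K_W\rceil$ allows
$K=CK_W\log(eK_W)$, and then $\Lambda_K\le C\Lambda_{K_W}$. In both cases
$\varepsilon_n\le C\varepsilon_n'$. \qed

\section{Proofs for the Minimax Lower Bounds}
\label{app:lower}

\subsection{A family of observed-data laws}

Suppose that every $I_j$ contains $[-4,4]$. Let $K\ge4$ and let $N$ be an integer
with $1\le N\le K/4$. Let $A_1,\ldots,A_N\subset\R^p$ be completion boxes with
$\rad(A_l)\le\sqrt K$, and put $m_l(v)=\min_{z\in A_l}|v^Tz|$. Assume that there
are unit vectors $v_1,\ldots,v_N$ such that
\begin{equation}
 m_k(v_k)^2\ge K/15,\qquad m_l(v_k)=0\quad(l\ne k).
 \label{eq:probes}
\end{equation}
For $\epsilon\in(0,1]$ and $j\in\{0,\ldots,N\}$, let $P_j$ be the following
mixture.
\begin{itemize}
\item With probability $1/4$: $Y=0$, and $X$ is observed and uniform on
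$\{-2,2\}^p$.
\item With probability $1/4$: $Y=1$, and all covariates are missing.
\item With probability $\pi_l=(1+\epsilon\one\{l=j\})/K$, for $l=1,\ldots,N$:
$Y=0$, and the completion box is $A_l$.
\item With the remaining probability: $Y=0$, and $X=0$ is observed.
\end{itemize}
The first component contributes the identity matrix to $\Sigma$, so
Assumption~\ref{ass:pd} holds with $\kappa=1$.

\begin{lemma}[Testing bound]
\label{lem:testing}
Let $0<\delta\le1/8$. There is $\epsilon\in(0,1]$ such that, for every estimator
and some $j$, with probability greater than $\delta$ under $P_j$,
\[
 \dH(\widetilde{\mathcal B},\Bstar(P_j))\ge
 c\min\Bigl\{1,\sqrt{K(\log N+\ell_\delta)/n}\Bigr\}.
\]
\end{lemma}

\begin{proof}
We first show that the identified sets are separated. Fix $k\ge1$ and $j\ne k$,
and put
\[
 \Gamma(\beta)=\norm\beta^2+(1+\epsilon)m_k(\beta)^2/K.
\]
Consider a completion of $P_k$ with coefficient $\beta$. Let $X^{(0)}$ and
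$X^{(l)}$ have the laws of the completed covariate in the second component and in
the component with box $A_l$. The identity $\beta^T\Sigma\beta=\beta^T\gamma$
reads
\[
 \norm\beta^2+\sum_l\pi_l\E[(\beta^TX^{(l)})^2]
 =\tfrac14\E[\beta^TX^{(0)}(1-\beta^TX^{(0)})]\le\tfrac1{16}.
\]
Hence $\Gamma\le1/16$ on $\Bstar(P_k)$.

Now put $\mu=m_k(v_k)^2/K\in[1/15,1]$ and $\beta_k=v_k/(4\sqrt{1+\mu})$. Complete
$P_j$ by choosing in each $A_l$ a point $z_l$ that attains $m_l(v_k)$, and by
choosing
\[
 z_0=8\bigl(\beta_k+K^{-1}z_kz_k^T\beta_k\bigr)
\]
in the second component. This choice is admissible because $\norm{z_0}\le4$. We
have $z_0^T\beta_k=1/2$ and $z_l^T\beta_k=0$ for $l\notin\{0,k\}$. Since
$\pi_k=1/K$ under $P_j$,
\[
 \Sigma\beta_k=\beta_k+K^{-1}z_kz_k^T\beta_k+\tfrac18z_0=\tfrac14z_0=\gamma.
\]
Thus $\beta_k\in\Bstar(P_j)$, while
\[
 \Gamma(\beta_k)=\frac1{16}+\frac{\epsilon\mu}{16(1+\mu)}
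 \ge\frac1{16}+\frac\epsilon{256}.
\]
The function $m_k$ is $\sqrt K$-Lipschitz and vanishes at $0$. So $\Gamma$ is
$\frac32$-Lipschitz on the ball of radius $1/4$ about $0$, which contains
$\beta_k$ and $\Bstar(P_k)$. It follows that
\begin{equation}
 \dH(\Bstar(P_j),\Bstar(P_k))\ge\epsilon/384.
 \label{eq:separation}
\end{equation}
An estimate with error below $\epsilon/768$ therefore determines the index of the
law.

The last component has mass at least $1/4$ under $P_0$. The $\chi^2$ divergence
between the mixture weights then gives
\[
 \mathrm{KL}(P_k\|P_0)\le\frac{\epsilon^2}K+\frac{4\epsilon^2}{K^2}
 \le\frac{2\epsilon^2}K.
\]
We apply two standard testing inequalities \citep[Chapter~2]{Tsybakov2009}. If
$\epsilon^2=\min\{1,K\log(1/(4\delta))/(4n)\}$, every test between $P_0$ and $P_1$
has maximal error probability at least
\[
 \tfrac14\exp\{-n\,\mathrm{KL}(P_1\|P_0)\}\ge\sqrt\delta/2>\delta.
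\]
If $N\ge16$ and $\epsilon^2=\min\{1,K\log N/(8n)\}$, Fano's inequality shows that
every test among $P_1,\ldots,P_N$ has maximal error probability at least
\[
 1-\frac{2n\epsilon^2/K+\log2}{\log N}\ge\frac12.
\]
Take the larger available value of $\epsilon$. The lemma follows, because
$\log(1/(4\delta))\ge c\ell_\delta$, and because $\log N\le\ell_\delta$ when
$N<16$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower_bounded}

Rescale so that $\kappa=M_Y=1$. Then $I_j=[-r,r]$ with $r=\sqrt{K/p}\ge4$. If
$p=1$, take $N=1$, $A_1=\{r\}$ and $v_1=1$.

If $p\ge2$, put $h=\lfloor p/2\rfloor\ge p/3$ and
$N=\lfloor\min\{K/4,e^{h/16}\}\rfloor$. For two independent uniform sign vectors
in $\R^h$, the inner product exceeds $h/2$ in absolute value with probability at
most $2e^{-h/8}$. Since $N(N-1)e^{-h/8}<1$, there are
$s_1,\ldots,s_N\in\{-1,1\}^h$ with $|s_k^Ts_l|\le h/2$ for $k\ne l$. Define
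\[
 A_l=\{rs_l\}\times[-r,r]^h\times\{0\}^{p-2h},\qquad
 v_k=\frac{(s_k,\frac12\one_h,0)}{\sqrt{5h/4}},
\]
where $\one_h$ is the all-ones vector. Thus $A_l$ is the box of an observation
whose second block of $h$ covariates is missing. We have
\[
 m_l(v_k)=\frac{r\max\{|s_k^Ts_l|-h/2,\,0\}}{\sqrt{5h/4}}.
\]
This vanishes for $l\ne k$, and $m_k(v_k)^2=r^2h/5\ge K/15$. So~\eqref{eq:probes}
holds.

In both cases all completions lie in $[-r,r]^p$, so $R^2\le K$. Moreover,
$\Lambda_K\le C(1+\log N)$. Lemma~\ref{lem:testing} now gives~\eqref{eq:lower}.

To obtain non-atomic laws, replace $Y$ by $(1-\theta)Y+\theta U$, where $U$ is
independent and uniform on $[0,1]$. This preserves the assumptions and does not
increase the divergences. Under the natural coupling, a completion of either law
gives a completion of the other with the same $\Sigma$. The responses differ by
at most $\theta$ and $\lambda_{\min}(\Sigma)\ge1$, so the coefficients differ by
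at most $\theta$. For small $\theta$, the separation~\eqref{eq:separation}
persists with a smaller constant, and the same testing argument applies. \qed

\subsection{Proof of Proposition~\ref{prop:lower_tails}}
\label{app:lower_tails}

Use Lemma~\ref{lem:testing} with $N=1$, any unit vector $v_1$, and the fully
observed box $A_1=\{\sqrt K\,v_1\}$. On this component $W=K$, and its probability
is at most $2/K$. On the other components $W\le16p+4\sqrt p\le20p$.

If $K=(K_q/4)^{q/(q-1)}$, then $\norm W_{L^q}\le20p+2^{1/q}K_q/4\le K_q$. If
$K=\frac12K_W\log K_W$, then
\[
 \E[e^{W/K_W}]\le e^{1/2}+\frac4{\sqrt{K_W}\log K_W}\le2.
\]
In both cases $K\ge4$ and $K\ge K'/16$, which proves the proposition. \qed

\end{document}
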